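# Random Owners in Simple Stochastic Games and the Average-Case Complexity of P-matrix Generalized Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Handing a vertex of a simple stochastic game to the other player reverses the signs of one block in the associated P-matrix generalized linear complementarity problem (GLCP). If all blocks have two variables and are reversed by independent fair coins, an argument of Todd solves any P-matrix instance in expected polynomial time. We show that the same statement for blocks of three variables would yield an expected polynomial-time algorithm for *every* P-matrix linear complementarity problem. So would the same statement for $N$ blocks of two variables and coins of bias $N^{-1/2+\epsilon}$. The main tool is a game of outdegree three that, with high probability, computes a minimum to exponential precision although its owners are random.

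## 1 Introduction

In a simple stochastic game (SSG), a token is moved through a directed graph by a max player, a min player, and chance [1, 2]. Gärtner and Rüst [3] reduced these games to the *generalized linear complementarity problem* (GLCP) of Cottle and Dantzig [4]. An instance consists of a matrix $M$ with $n$ columns and $n$ horizontal blocks of $d-1$ rows, and a vector $q$. The task is to find $z\in\mathbb R^n$ such that $w=Mz+q$ satisfies

$$\min(z_i,w^i_1,\dots,w^i_{d-1})=0,\qquad i=1,\dots,n. \tag{1}$$

We call $d$ the *block size*. It corresponds to the outdegree of the player vertices, and $d=2$ gives the ordinary *linear complementarity problem* (LCP). The matrices obtained from stopping games are *P-matrices*: whichever row we select from each block, the resulting square matrix has positive principal minors.

The owner of a vertex enters this reduction only through a sign (see also Klaus [5]). A change of owner turns one minimum in (1) into a maximum, and negating the variables of that block gives a P-matrix GLCP again. We ask how much of the problem survives if the data are arbitrary but all owners are decided by coin flips.

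**Previous work.** For $d=2$, very little survives. Todd proved that the lexicographic Lemke algorithm needs $O(n^2)$ pivots on average for nondegenerate LCP whose distribution is invariant under sign reversals [6]. Adler and Megiddo obtained a similar bound for linear programming [7]. Fearnley, Jurdziński and Savani proposed to carry such analyses over to games [8].

One might expect the block size to be irrelevant. In the worst case it is, since Borzechowski et al. reduced P-matrix GLCP to P-matrix LCP in polynomial time [9]. We know of no polynomial-time algorithm for these problems. For the games, the situation has changed recently. There is a quasipolynomial algorithm [10], and a later preprint announces polynomial-time approximation even for concurrent games [11]. We therefore base our hardness statements on P-matrix LCP and not on SSG.

Games on a fixed graph with random owners were studied by Bahmani et al. under the name *random arena games* [12]. They consider graphs without chance vertices and show that computing the probability of winning is #P-complete. In our setting the coins have already been tossed, and the resulting instance is to be solved. Other probabilistic models randomize the graph [13] or the payoffs [14].

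**Our contribution.** We show that for block size three, fair coins do not help. A polynomial-time algorithm that solves every P-matrix GLCP for even an inverse polynomial fraction of its sign patterns can be turned into an expected polynomial-time algorithm for all P-matrix LCP.

This is one case of a dichotomy. Let $\operatorname{ord}_r$ denote the $r$-th smallest of $d$ numbers. Given *ranks* $r_1,\dots,r_n\in\{1,\dots,d\}$, replace (1) by

$$\operatorname{ord}_{r_i}(z_i,w^i_1,\dots,w^i_{d-1})=0,\qquad i=1,\dots,n. \tag{2}$$

Ranks $1$ and $d$ are the two players. Intermediate ranks appear in the theory of grid orientations [15] and of generalized ham-sandwich cuts [16]. Draw the ranks independently from a fixed rational distribution $\pi$. Todd's counting argument applies if $\pi$ is uniform. We prove that *every other* $\pi$ is as hard on average as P-matrix LCP is in the worst case (Theorem 2). Fair coins give $\pi=(\frac12,0,\dots,0,\frac12)$, which is uniform only for $d=2$.

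For $d=2$, we also determine how fair the coins must be. With $N$ blocks, bias $O(\sqrt{\log N/N})$ still allows polynomial time with high probability, while bias $N^{-1/2+\epsilon}$ is as hard as the worst case (Theorem 3).

Two further results involve no complexity assumption. Every stopping SSG is approximated, with high probability and for all terminal payoffs at once, by a polynomially larger game of outdegree three with random owners. Outdegree two does not suffice for this (Theorem 1). Moreover, for every non-uniform $\pi$, the solution of a parametric P-matrix GLCP can have superpolynomially many linear pieces on average (Corollary 1).

**Techniques and open questions.** Our task is to build a reliable gate from unreliable ones, in the tradition of von Neumann [17]. The difficulty is that a fair coin has no preferred outcome that repetition could amplify. We use a game with three exits in which each player can veto any one exit, so that the outcome is the median. Averaging over copies of a vertex imitates the random turns of tug-of-war games [18]. It does so only up to a sampling error, and the veto game is designed to tolerate an error of constant size.

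The construction relies on chance vertices, and we do not know whether it has a deterministic counterpart. Our results also say nothing about instances in which the matrix itself is random.

## 2 Simple Stochastic Games and Ranks

This section collects variants of known facts in the form that we need.

A *system* consists of affine functions $f_{ij}:\mathbb R^n\to\mathbb R$, for $i\le n$ and $j\le d$. Given ranks, its equations are

$$\operatorname{ord}_{r_i}(f_{i1}(x),\dots,f_{id}(x))=0,\qquad i=1,\dots,n.$$

A linear equation is expressed by $d$ copies of one function, and its rank is then irrelevant. A *mixture* is a square matrix whose $i$-th row is a convex combination of the linear parts of $f_{i1},\dots,f_{id}$. The system is *regular* if all mixtures are nonsingular (compare [19]).

**Lemma 1.**

*(i) A P-matrix GLCP is a regular system. Conversely, the change of variables $z_i=f_{i1}(x)$ turns a regular system into a P-matrix GLCP.*

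*(ii) For every choice of ranks, a regular system has a unique solution, and this solution depends continuously on the constant terms.*

*Proof.* (i) The determinant is linear in each row. The determinant of a mixture of (2) is therefore a convex combination of principal minors of row selections of $M$, the empty minor being $1$.

Conversely, the mixtures of a regular system form a convex set, so their determinants have a common sign. After the change of variables, the identity is a mixture, and this sign is positive. Every principal minor in question is the determinant of a mixture.

(ii) Let $G(x)$ be the vector of left-hand sides. The difference $\operatorname{ord}_r(a)-\operatorname{ord}_r(a')$ lies between the smallest and the largest entry of $a-a'$. Hence $G(x)-G(x')=J(x-x')$ for some mixture $J$. By compactness, there is a constant $\kappa$ with

$$\|x-x'\|\le\kappa\|G(x)-G(x')\|.$$

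So $G$ is injective and has a closed image. The image is open by invariance of domain, and $G$ is bijective. The inequality also gives continuity. □

An *arena* is a finite directed multigraph with three kinds of vertices. *Terminals* have no outgoing edges, *average vertices* have a probability distribution on their outgoing edges, and *choice vertices* have outdegree $d$. A *trap* is a nonempty set of nonterminals that contains all successors of each of its average vertices and some successor of each of its choice vertices. The arena is *stopping* if it has no trap.

Given payoffs at the terminals and ranks at the choice vertices, the *values* are defined as follows. A terminal has its payoff as value. An average vertex has the expected value of its successor. A choice vertex of rank $r$ has the $r$-th smallest value among its successors. An SSG is the case in which all ranks are $1$ or $d$ and the terminals are two sinks with payoffs $0$ and $1$. We allow an SSG to have further terminals with payoffs in $[0,1]$.

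**Lemma 2.** *In a stopping arena with fixed ranks, the values exist and are unique. Let $g(u)$ be the value of a fixed vertex under the payoff vector $u$. Then $g(u)-g(u')$ is a convex combination of the entries of $u-u'$. Moreover, $g$ is monotone, and $g(t+su)=t+s\,g(u)$ for all real $t$ and all $s\ge0$.*

*Proof.* Put any probability distribution on the successors of each choice vertex. The resulting Markov chain reaches a terminal almost surely, since a recurrent class of nonterminals would be a trap. The value equations thus form a regular system, and Lemma 1 applies.

As in the proof of that lemma, the difference of two value vectors satisfies the equations of one such Markov chain. This proves the second claim and monotonicity. The last identity follows from uniqueness. □

The next lemma is the counting argument of [6, 7]. We include it to cover degenerate instances and all block sizes, and claim no novelty for it.

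**Lemma 3.** *If the ranks are independent and uniform, then (2) can be solved for every rational P-matrix GLCP with at most $(d-1)n(n-1)/2$ pivots in expectation. Each pivot, and all remaining work, takes polynomial time.*

*Proof.* Write $f_{i1},\dots,f_{id}$ for the functions $z_i,w^i_1,\dots,w^i_{d-1}$, and let $E_k=\{z: z_{k+1}=\dots=z_n=0\}$. Add distinct positive powers of a small $\epsilon>0$ to the entries of $q$. We may then assume the following:

(∗) If some of the $f_{ij}$ with $i\le k$ have a common zero in $E_k$, their linear parts are independent on $E_k$.

Indeed, a minimal dependency would make $\epsilon$ a root of a nonzero polynomial whose coefficients have polynomial bit length. So an $\epsilon$ of polynomial bit length suffices. By Cramer's rule, we can also take it so small that the $n$ functions vanishing at the perturbed solution define the unperturbed solution.

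Stage $k$ starts from the point of $E_{k-1}$ that satisfies the first $k-1$ equations, and finds the point of $E_k$ that satisfies the first $k$. By Lemma 1, the points of $E_k$ satisfying the first $k-1$ equations form a continuous curve, parameterized by $z_k$. This curve contains both points.

The curve lies in a union of $d^{k-1}$ lines, each obtained by setting one function in each block $i<k$ to zero. Call a point of such a line a *corner* if a further $f_{ij}$ with $i<k$ vanishes there. Two lines can meet only in a corner. By (∗), each line has at most $(k-1)(d-1)$ corners, and each corner lies on exactly two lines. We trace the whole curve. A pivot consists of testing, at a corner, on which of the two lines the curve continues.

The signs of the $f_{ij}$ at a corner leave two possible ranks for one of the first $k-1$ blocks and determine the other $k-2$ ranks. A given corner thus lies on the curve with probability $2/d^{k-1}$. There are at most $d^{k-1}(k-1)(d-1)/2$ corners, so stage $k$ needs at most $(k-1)(d-1)$ pivots in expectation. □

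## 3 Games That Tolerate Random Owners

**Definition 1.** A *gadget* is a stopping arena with a start vertex and three terminals $A,B,C$. Given ranks, let $g(a,b,c)$ be the value of the start vertex under the payoffs $a,b,c$. The ranks are *$\epsilon$-accurate* if

$$|g(a,b,c)-\min(a,b)|\le\epsilon\,(\max(a,b)-c)\qquad\text{whenever } c\le\min(a,b).$$

We use Hoeffding's inequality [20]: the mean of $m$ independent random variables in $[0,1]$ exceeds its expectation by $\tau$ or more with probability at most $e^{-2\tau^2m}$, and likewise for the lower tail.

### 3.1 The veto game

We first describe the idea for $d=3$ and fair coins. Each terminal has a counter, initially $L$. A move adds $3$ to one counter and subtracts $2$ from the other two. The sum decreases, so some counter eventually runs out, and the token then leaves through its terminal. A player who makes about half of the moves can give any one counter a positive drift. The min player can thus veto the largest payoff, and the max player the smallest.

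For general $\pi$, suitable moves come from a failure of convexity. For a distribution $\theta$ on the ranks and $y\in\mathbb R^d$, let

$$F_\theta(y)=\sum_{r=1}^d\theta_r\operatorname{ord}_r(y).$$

We write $\mathbf 1$ for the all-one vector.

**Lemma 4.** *Suppose that $\pi_s>\pi_{s+1}$ for some $s$. Then there are $\alpha,\beta,\gamma\in\mathbb Z^d$ with*

$$F_\pi(\alpha)<0,\qquad F_\pi(\beta)<0,\qquad F_\pi(\gamma)>0,\qquad \alpha+\beta-\gamma=\mathbf 1. \tag{3}$$

*Proof.* Let $y$ be the indicator vector of $\{s+1,\dots,d\}$, and let $y'$ arise from $y$ by swapping entries $s$ and $s+1$. Then

$$F_\pi(y')=F_\pi(y),\qquad F_\pi(y+y')=2F_\pi(y)+\pi_s-\pi_{s+1}.$$

Choose an integer $K$ with $K(\pi_s-\pi_{s+1})>3$, and let $h=\lfloor KF_\pi(y)\rfloor+1$. Put

$$\alpha=Ky-h\mathbf 1,\qquad \beta=Ky'-h\mathbf 1,\qquad \gamma=\alpha+\beta-\mathbf 1.$$

Then $F_\pi(\alpha)=F_\pi(\beta)\in[-1,0)$, and $F_\pi(\gamma)=2F_\pi(\alpha)+K(\pi_s-\pi_{s+1})-1>0$. □

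The game described above uses $\alpha=(-3,2,2)$, $\beta=(2,-3,2)$ and $\gamma=(-2,-2,3)$, which satisfy (3) for $\pi=(\frac12,0,\frac12)$.

**Lemma 5.** *Fix $\pi$ with $\pi_s>\pi_{s+1}$ for some $s$. For $k\ge1$ and $0<\eta\le1/2$, there is an acyclic gadget with $O(k^3\log(k/\eta))$ vertices for which independent ranks drawn from $\pi$ are $2^{-k}$-accurate with probability at least $1-\eta$. It can be constructed in time polynomial in its size.*

*Proof.* Take $\alpha,\beta,\gamma$ from Lemma 4 and consider the inequalities

$$\sum_r\theta_re^{\lambda\operatorname{ord}_r(\alpha)}\le1,\qquad \sum_r\theta_re^{\lambda\operatorname{ord}_r(\beta)}\le1,\qquad \sum_r\theta_re^{-\lambda\operatorname{ord}_r(\gamma)}\le1. \tag{4}$$

For $\theta=\pi$, the three sums equal $1$ at $\lambda=0$ and have negative derivatives there, by (3). Fix $\lambda>0$ for which all three inequalities are strict. Then fix $\tau>0$ such that (4) holds for every distribution $\theta$ with $\|\theta-\pi\|_\infty\le\tau$. These constants depend only on $\pi$. Let $L=\lceil k/\lambda\rceil$.

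A *state* is a triple $(i,j,l)$ of positive integers with sum at most $3L$. An integer triple with a nonpositive entry stands for a terminal: for $A$ if $i\le0$, for $B$ if $j\le0<i$, and for $C$ otherwise. Each state is an average vertex that moves to one of $m$ private choice vertices, uniformly at random. Each of these has the $d$ successors

$$(i-\alpha_h,\ j-\beta_h,\ l+\gamma_h),\qquad h=1,\dots,d.$$

The start vertex is $(L,L,L)$. By (3), every move lowers $i+j+l$ by one, so the arena is acyclic.

The value of a state is $F_\theta$ applied to the values of its $d$ successor triples, where $\theta$ is the empirical distribution of its $m$ ranks. By Hoeffding's inequality, all states satisfy $\|\theta-\pi\|_\infty\le\tau$, except with probability at most

$$(3L)^3\cdot2d\,e^{-2\tau^2m}.$$

This is at most $\eta$ for some $m=O(\log(k/\eta))$. Assume from now on that (4) holds at every state. We claim the following bounds.

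| payoffs $(a,b,c)$ | value of $(i,j,l)$ |
|---|---|
| $(1,0,0)$ | at most $e^{-\lambda i}$ |
| $(0,1,0)$ | at most $e^{-\lambda j}$ |
| $(1,1,0)$ | at least $1-e^{-\lambda l}$ |

They hold for triples that stand for terminals, because $A$, $B$ and $C$ require $i\le0$, $j\le0$ and $l\le0$, respectively. For states we use induction on $i+j+l$. The map $F_\theta$ is monotone, and $\operatorname{ord}_r$ commutes with increasing functions. In the first case, the value is therefore at most

$$\sum_r\theta_re^{-\lambda(i-\operatorname{ord}_r(\alpha))}\le e^{-\lambda i}.$$

The second case is the same. In the third case, the value is at least

$$\sum_r\theta_r\bigl(1-e^{-\lambda(l+\operatorname{ord}_r(\gamma))}\bigr)\ge1-e^{-\lambda l}.$$

This proves the claim.

With $\epsilon=2^{-k}\ge e^{-\lambda L}$, we obtain $g(1,0,0)\le\epsilon$, $g(0,1,0)\le\epsilon$ and $g(1,1,0)\ge1-\epsilon$. For $c\le b\le a$, Lemma 2 now gives

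$$g(a,b,c)\le g(a,b,b)=b+(a-b)\,g(1,0,0)\le b+\epsilon(a-b),$$

$$g(a,b,c)\ge g(b,b,c)=c+(b-c)\,g(1,1,0)\ge b-\epsilon(b-c).$$

The case $c\le a\le b$ is symmetric. □

Replacing every rank $r$ by $d+1-r$ and negating the payoffs negates all values. If $\pi_s<\pi_{s+1}$ for some $s$, we therefore get a *dual gadget*. It computes $\max(a,b)$ up to an error of $\epsilon(c-\min(a,b))$ whenever $c\ge\max(a,b)$.

### 3.2 Two choices

For $d=2$, let $\pi=(\frac{1+\delta}2,\frac{1-\delta}2)$, and call $\delta\in(0,1]$ the *bias*. The constants in Lemma 5 deteriorate as $\delta$ tends to zero. A random walk in a random environment [21] gives a gadget that copes with small bias.

**Lemma 6.** *For every $L\ge1$, there is a gadget with $d=2$ and $4L-2$ nonterminals for which independent ranks of bias $\delta$ are $3^{-\delta L/2}$-accurate with probability at least $1-Le^{-\delta^2L/8}$.*

*Proof.* Take sites $-L,\dots,L$, where $-L$ is the terminal $A$ and $L$ is the terminal $B$. The terminal $C$ is not used. An interior site $i$ is an average vertex. It moves to $i-1$ and to $i+1$ with probability $1/4$ each, and with probability $1/2$ to a choice vertex with successors $i-1$ and $i+1$. A trap could not have a rightmost site, so the arena is stopping.

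Let $\sigma_i=1$ if the choice vertex of site $i$ has rank $1$, and $\sigma_i=-1$ otherwise. There are $L$ windows of $L$ consecutive interior sites. By Hoeffding's inequality, the $\sigma_i$ sum to at least $\delta L/2$ over every window, with the probability stated in the lemma. Assume that they do.

Define positive numbers $D_{-L},\dots,D_{L-1}$ with sum $1$ by $D_i=3^{\sigma_i}D_{i-1}$, and put $v_i=\sum_{j<i}D_j$. The sequence $v_i$ increases from $0$ to $1$. At an interior site,

$$v_i=\begin{cases}\frac34v_{i-1}+\frac14v_{i+1}, & \sigma_i=1,\\[2pt] \frac14v_{i-1}+\frac34v_{i+1}, & \sigma_i=-1.\end{cases}$$

So the $v_i$ are the values for $a=0$ and $b=1$. For $i<0$, the window condition gives $D_i\le3^{-\delta L/2}D_{i+L}$. Summing over $i<0$ yields $v_0\le3^{-\delta L/2}$.

The window condition is invariant under reflection, so the same bound holds for $a=1$ and $b=0$. By Lemma 2, $0\le g(a,b,c)-\min(a,b)\le3^{-\delta L/2}|a-b|$ for all payoffs. □

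With two choices, a gadget cannot work without a bias in its favor.

**Lemma 7.** *In a stopping arena with $d=2$, give each choice vertex to the max player independently with probability $p\ge1/2$. Then the expected value of every vertex is a convex function of the payoffs.*

*Proof.* Fix the payoffs, a choice vertex $v$, and the behavior of all other vertices. Let $x^{\min}$ and $x^{\max}$ be the value vectors for the two owners of $v$. Let $x^1$ and $x^2$ be the value vectors when $v$ is forced to use its first or its second edge.

By uniqueness, each of $x^{\min},x^{\max}$ equals $x^1$ or $x^2$. If $x^{\min}=x^{\max}$, the two successors of $v$ have equal values, and all four vectors coincide. In either case, $\{x^{\min},x^{\max}\}=\{x^1,x^2\}$ as multisets. A fair coin for the owner of $v$ may thus be replaced by a fair coin for its edge, without changing the distribution of the values.

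Now give each choice vertex to the max player with probability $2p-1$, and toss a fair coin for its owner otherwise. Replace the fair coins one by one. We are left with a distribution over games in which only the max player moves, and this distribution does not depend on the payoffs. The values of such a game are maxima of linear functions of the payoffs. □

### 3.3 Simulating a game

**Theorem 1.** *Fix $0<p<1$. Given a stopping SSG with rational probabilities and an integer $k\ge1$, one can construct a stopping arena with $d=3$ in time polynomial in $k$ and the size of the game. The arena contains the vertices of the game, has the same terminals, and has the following property.*

*Give each choice vertex independently to the max player with probability $p$, and to the min player otherwise. With probability at least $1-2^{-k}$, all values of the original game are preserved up to an error of $2^{-k}$, simultaneously for all payoffs in $[0,1]$ at the terminals other than the two sinks.*

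*For $d=2$, the statement is false for every $p$, even without a bound on the size.*

*Proof.* By splitting vertices, we may assume that the player vertices of the game have outdegree two. Let $n$ be the number of nonterminals and $\mu\le1$ a positive lower bound on the transition probabilities.

The distribution $\pi=(1-p,0,p)$ satisfies both $\pi_1>\pi_2$ and $\pi_2<\pi_3$. Replace each min vertex by the start vertex of a gadget from Lemma 5, with its two successors as $A,B$ and the 0-sink as $C$. Treat each max vertex likewise, using a dual gadget and the 1-sink. Choose accuracy $\epsilon\le2^{-k}\mu^n/n$ and failure probability $2^{-k}/n$ for each gadget.

The gadgets are acyclic. The original vertices in a trap of the new arena would therefore form a trap of the game, so the new arena is stopping.

Suppose that no gadget fails. The new values lie in $[0,1]$ and satisfy each original equation up to an error of $\epsilon$. Let $e_v$ be the absolute difference between the old and the new value of $v$. Every player vertex $v$ has an original successor $u$ with $e_v\le e_u+\epsilon$. At an average vertex, $e_v$ is at most the average over the successors.

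Fixing these successors $u$ yields a Markov chain, and $e_v$ is at most $\epsilon$ times its expected absorption time from $v$. From every vertex, the chain reaches a terminal within $n$ steps with probability at least $\mu^n$. Hence $e_v\le\epsilon n\mu^{-n}\le2^{-k}$.

For $d=2$ and $p\ge1/2$, consider the game with value $\min(a,b)$. By Lemma 7, every stopping arena has expected error at least $1/4$ at one of the payoff pairs $(1,0)$, $(0,1)$, $(\frac12,\frac12)$. For $p\le1/2$, use $\max(a,b)$. □

## 4 Reduction to P-matrix GLCP with Random Ranks

### 4.1 Preserving the P-matrix property

We now insert gadgets into an arbitrary P-matrix LCP. The terminal $C$ can no longer be a sink. Regularity has to hold for all choices of edges, including those that lead to $C$, and a constant payoff there would produce a zero row. We give $C$ a shifted copy of the payoff of $A$ instead.

Let $(M,q)$ be a P-matrix LCP of dimension $n$ with integer entries of absolute value at most $U\ge1$, and put $\Delta=n!\,U^n$. By Cramer's rule, the entries of its solution $(z^*,w^*)$ lie in $[0,\Delta]$ and have denominators at most $\Delta$.

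**Lemma 8.** *From $(M,q)$ and a gadget with rational probabilities and $K$ nonterminals, one can construct in polynomial time a P-matrix GLCP with $n(K+1)$ blocks of size $d$. It has one block for each nonterminal in each of $n$ copies of the gadget, and $n$ further blocks. If the ranks are $1/(8\Delta^4)$-accurate in all copies, then $z^*$ can be computed from its solution in polynomial time.*

*Proof.* The unknowns are $z\in\mathbb R^n$ and the values of the nonterminals of all copies. The terminals $A,B,C$ of copy $i$ receive the payoffs

$$z_i,\qquad (Mz+q)_i,\qquad z_i-\Delta. \tag{5}$$

We write down the value equations of all copies, with the functions $x_u-x_v$ for the successors $u$ of a choice vertex $v$. We add $n$ linear equations saying that every start vertex has value zero.

To show that this system is regular, take a vector in the kernel of a mixture. Within copy $i$, it satisfies the equations of an absorbing Markov chain whose terminal payoffs are the linear parts $z_i,(Mz)_i,z_i$ of (5). Since the start vertex has value zero, we get

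$$\lambda_iz_i+(1-\lambda_i)(Mz)_i=0\qquad\text{for some }\lambda_i\in[0,1].$$

So $z$ lies in the kernel of a mixture of the original LCP. Hence $z=0$, and then all other entries vanish as well. By Lemma 1, an affine change of variables turns the system into a P-matrix GLCP.

Now let the ranks be $\epsilon$-accurate, with $\epsilon=1/(8\Delta^4)$. Let $G_i(z)$ be the value of the start vertex of copy $i$ under the payoffs (5). The $z$-part $\tilde z$ of the solution satisfies $G(\tilde z)=0$. At $z^*$, we have $z_i^*-\Delta\le0=\min(z_i^*,w_i^*)$, so accuracy gives $\|G(z^*)\|_\infty\le2\epsilon\Delta$.

By Lemma 2,

$$G(z^*)-G(\tilde z)=J(z^*-\tilde z)$$

for a mixture $J$ of the original LCP. Error bounds of this form are due to Chen and Xiang [22]. The determinant of $J$ is a convex combination of positive integers, and the entries of $J$ have absolute value at most $U$. Thus $\|J^{-1}\|_\infty\le\Delta$, and

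$$\|z^*-\tilde z\|_\infty\le2\epsilon\Delta^2=\frac1{4\Delta^2}.$$

Distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$. We can therefore recover $z^*$ from $\tilde z$ by continued fractions. □

### 4.2 From the worst case to the average case

Call a distribution of ranks *tractable* if some randomized polynomial-time algorithm solves (2), for every rational P-matrix GLCP of the given block size, with probability at least an inverse polynomial in the input length. The probability is taken over the ranks and over the coins of the algorithm. We can now state the main result.

**Theorem 2.** *Fix $d\ge2$ and a rational distribution $\pi$ on $\{1,\dots,d\}$, and draw the ranks independently from $\pi$.*

*(i) If $\pi$ is uniform, it is tractable.*

*(ii) If $\pi$ is not uniform and is tractable, then every rational P-matrix LCP can be solved in expected polynomial time.*

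*In particular, (ii) applies to blocks of size three whose signs are reversed by independent fair coins.*

*Proof.* Part (i) follows from Lemma 3 and Markov's inequality.

For (ii), note that replacing $q$ by $-q$ and every rank $r$ by $d+1-r$ negates the solution of (2). We may thus assume that $\pi_s>\pi_{s+1}$ for some $s$.

Take a P-matrix LCP, scaled to have integer entries, and let $\ell$ be its bit length. Apply Lemma 8 to the gadget of Lemma 5, with

$$k=\lceil\log_2(8\Delta^4)\rceil,\qquad \eta=2^{-\ell}/n.$$

The resulting GLCP has size polynomial in $\ell$. Draw its ranks, run the assumed algorithm, decode the output, and test whether it solves the LCP.

A trial succeeds if the algorithm succeeds and all copies are accurate. This has probability at least $1/\mathrm{poly}(\ell)-2^{-\ell}$. For large $\ell$, the expected number of trials is therefore polynomial. Instances of bounded length are solved by enumeration. □

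For block size two, the transition takes place at bias $N^{-1/2+o(1)}$.

**Theorem 3.** *Consider rational P-matrix LCP of dimension $N$, with independent ranks of bias $\delta$.*

*(i) For every $\eta>0$, the method of Lemma 3 needs at most $N^2e^{\delta^2N}/\eta^2$ pivots with probability at least $1-\eta$. In particular, bias $O(\sqrt{\log N/N})$ is tractable.*

*(ii) If bias $N^{-1/2+\epsilon}$ is tractable for some fixed rational $0<\epsilon<1/2$, then every rational P-matrix LCP can be solved in expected polynomial time.*

*Proof.* (i) Encode the ranks by signs $\sigma_i$, as in Lemma 6. The biased distribution has density $\prod_i(1+\delta\sigma_i)$ with respect to the uniform one. The second moment of this density is $(1+\delta^2)^N\le e^{\delta^2N}$.

Under the uniform distribution, more than $T$ pivots occur with probability at most $N^2/T$. By the Cauchy–Schwarz inequality, the probability under the biased distribution is at most $(e^{\delta^2N}N^2/T)^{1/2}$.

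(ii) Proceed as in Theorem 2, with the gadget of Lemma 6, so that $N=n(4L-1)$. Choose $L$ polynomial in $\ell$ such that $N\ge\ell$ and $N^\epsilon\ge32nk$. For $\delta=N^{-1/2+\epsilon}$, we obtain

$$\delta L\ \ge\ \delta^2L\ \ge\ \frac{N^{2\epsilon}}{4n}\ \ge\ 8kN^\epsilon .$$

All copies are then $2^{-k}$-accurate, except with probability at most $Ne^{-N^\epsilon}$. This is eventually smaller than any inverse polynomial in the size of the instance. The binary digits of $\delta$ are computable in polynomial time, so the ranks can be drawn in expected polynomial time. □

Lemma 3 rests on the fact that a parametric solution curve has few corners on average. For non-uniform ranks this fails, whatever the complexity of P-matrix LCP turns out to be.

**Corollary 1.** *Fix a non-uniform $\pi$. For infinitely many $N$, there is a parametric P-matrix GLCP $(M,q+tq')$ with $N$ blocks and the following property. With probability at least $1/2$ over independent ranks drawn from $\pi$, the solution of (2) has $2^{\Omega((N/\log N)^{1/4})}$ linear pieces as a function of $t\in[0,1]$.*

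*Proof.* Assume again that $\pi_s>\pi_{s+1}$. Take $n$ gadgets from Lemma 5 with $k=n+3$ and $\eta=1/(2n)$, and let $g_1,\dots,g_n$ be their value functions. Connect them by

$$u_0=t,\qquad u_i=g_i(2u_{i-1},\,2-2u_{i-1},\,0),\quad i=1,\dots,n.$$

In a suitable order, every equation expresses one unknown through earlier ones. So the system is regular, and it has $N=O(n^4\log n)$ blocks. With probability at least $1/2$, all gadgets are $2^{-k}$-accurate.

In that case, let $e_i$ be the distance of $u_i$ from the $i$-th iterate at $t$ of the tent map $u\mapsto\min(2u,2-2u)$. Lemma 2 and accuracy give $e_i\le2e_{i-1}+2^{1-k}$, so $e_n\le1/4$. At $t=j/2^n$, the $n$-th iterate equals $j\bmod2$. Along these points, $u_n$ therefore alternates between values at most $1/4$ and values at least $3/4$, and it has at least $2^n$ linear pieces.

Finally, $u_n$ is an affine function of $t$ and of the solution of the GLCP. The solution thus has at least $2^n$ pieces as well. □
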